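# Existence and nonexistence of proximal trajectories for equilibrium problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the evolution problem obtained from the Bregman proximal point method when its steps tend to zero. For an operator $T$ it reads $\frac{d}{dt}g'(x)+T(x)=0$. We prove that every pseudomonotone equilibrium problem, under the usual convexity and semicontinuity assumptions, has a local trajectory from each feasible point. No compactness or Lipschitz continuity is needed. The function $g$ must be supercoercive, uniformly convex and uniformly smooth on bounded sets, and satisfy a weak continuity condition which holds for $\|x\|^s$, $s>1$, in Hilbert spaces and in $\ell_p$. We also prove that for these powers of the norm existence fails in $L^p[0,1]$, $p\neq2$, even when $T$ is the Hölder continuous derivative of a convex function (Lipschitz continuous if $p>2$). Thus, for $1<p<\infty$, $\mu$ $\sigma$-finite and $g=\|\cdot\|^s$, trajectories always exist in $L^p(\mu)$ if and only if $p=2$ or $\mu$ is purely atomic.

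**Keywords:** Bregman distance, Doubly nonlinear evolution equation, Equilibrium problem, Mirror flow, Proximal point method, Pseudomonotonicity.

## 1 Introduction

Consider a real reflexive Banach space $B$, a nonempty closed convex set $K\subset B$, and a function $f:K\times K\to\mathbb R$ with the following properties, assumed throughout the paper:

P1: $f(x,x)=0$ for each $x\in K$,

P2: each function $f(x,\cdot)$ is convex and lower semicontinuous,

P3: each function $f(\cdot,y)$ is upper semicontinuous in the norm topology,

P4\*: $f$ is pseudomonotone, i.e., $f(x,y)\ge0$ implies $f(y,x)\le0$.

A point $x^*\in K$ solves the equilibrium problem $\mathrm{EP}(f,K)$ when $f(x^*,y)\geq0$ for every $y\in K$. We write $S(f,K)$ for the solution set. The main example is the variational inequality, in which $f(x,y)=\langle T(x),y-x\rangle$ with $T:B\to B^*$ continuous and monotone, or just pseudomonotone.

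Iusem and Nasri [14], building on [12] and [17], developed exact and inexact proximal point methods for this problem. These methods use an auxiliary convex function $g$ and its Bregman distance $D_g(y,x)=g(y)-g(x)-\langle g'(x),y-x\rangle$. In the exact method, $x^{j+1}\in K$ is determined by

$$f(x^{j+1},y)+\gamma_j\langle g'(x^{j+1})-g'(x^j),y-x^{j+1}\rangle\ge0\qquad\forall y\in K. \tag{1}$$

This is an implicit Euler step of length $1/\gamma_j$. We define a *trajectory* of $\mathrm{EP}(f,K)$ to be a norm continuous curve $x$ in $K$, defined on an interval of positive length starting at $0$, such that

$$D_g(y,x(t'))-D_g(y,x(t))\le\int_t^{t'}f(x(\tau),y)\,d\tau\qquad\forall y\in K,\ t\le t'. \tag{2}$$

For a variational inequality with $K=B$, condition (2) is equivalent to

$$\frac{d}{dt}\,g'(x(t))+T(x(t))=0. \tag{3}$$

Suppose first that $B$ is a Hilbert space, $g=\frac12\|\cdot\|^2$ and $T$ is maximal monotone. Then (3) is always solvable, and the proximal iterates converge to its solution as the steps vanish. This is the generation theorem of Kōmura [15] (see also [4]), on which the theory of monotone evolution equations rests. Crandall and Liggett [7] extended it to accretive operators from a Banach space into itself, but their theorem does not cover operators from $B$ to $B^*$.

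Equation (3) is known in optimization as the continuous model of mirror descent ([2], [16]), and in analysis as a doubly nonlinear evolution equation. Apart from cases with an accretive or Lipschitz structure, the existence theorems known to us rely on compactness (see, e.g., [1], [8], [10]). Inequalities like (2) are studied in [3] for minimization problems with general costs, and in [6] for bifunctions on metric spaces.

We ask whether the method of [14] has a continuous limit in the generality in which it was introduced, where no compactness is available. We obtain two results.

The first is an existence theorem (Theorem 4.3). Let $g$ satisfy the usual regularity conditions G1–G3 of Section 2, together with a weak continuity condition G4. Then P1–P3 and P4\* suffice for a local trajectory to start from every point of $K$. Suppose in addition that $S(f,K)\ne\emptyset$ and that $f$ is bounded above on bounded sets. Then global trajectories exist, and the inexact Algorithm II of [14] converges to one of them in norm, along a subsequence, as its steps vanish.

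The second is a counterexample (Theorem 5.1). In $L^p[0,1]$, $p\neq2$, with $g=r\|\cdot\|^s$, equation (3) may have no local solution, although $T$ is the derivative of a convex function which attains its minimum. The operator $T$ can be taken Lipschitz continuous if $p>2$, and Hölder continuous with any prescribed exponent below $1$ if $p<2$. In particular, compactness cannot simply be removed from the theory of doubly nonlinear equations, even when both operators are derivatives of convex functions. We know of no earlier example of this kind.

Together, these results decide the question for powers of the norm in Lebesgue spaces (Theorem 6.1). In [14], the only spaces other than Hilbert spaces for which the hypothesis used for weak convergence of the whole sequence could be verified were the spaces $\ell_p$. Our results show that $\ell_p$ and $L^p[0,1]$ already differ over arbitrarily short times.

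Section 2 collects preliminary material. Section 3 introduces the discrete approximations. Section 4 contains the existence theorem, Section 5 the counterexample, and Section 6 the consequences for Lebesgue spaces.

## 2 Preliminary results

We denote by $B(x,\rho)$ the open ball with center $x$ and radius $\rho$, and by $\rightharpoonup$ weak convergence.

**Definition 2.1.** *A kernel on $B$ is a convex, Gâteaux differentiable function $g:B\to\mathbb R$ such that:*

G1: *$g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$,*

G2: *$\inf\{D_g(y,x):x\in C,\ \|y-x\|=t\}>0$ for all bounded $C\subset B$ and all $t>0$,*

G3: *$g'$ is uniformly continuous on bounded sets.*

These are conditions H5, H2 and H3 of [14]. From now on $g$ is a kernel and $h=g^*$ is its Fenchel conjugate. The following facts are standard.

**Proposition 2.2.** *The maps $g$ and $g'$ are bounded on bounded sets, $h$ is a kernel on $B^*$, $h'=(g')^{-1}$, and*

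$$D_g(y,x)=g(y)+h(g'(x))-\langle g'(x),y\rangle. \tag{4}$$

*If $\{x_n\}$ is bounded and $D_g(y_n,x_n)\to0$, then $\|y_n-x_n\|\to0$.*

*Proof.* Boundedness follows from G3, and it gives G1 for $h$. The last assertion follows from G2 and the convexity of $D_g(\cdot,x)$. By G1 and G2, $g'$ is a bijection whose inverse is bounded and uniformly continuous on bounded sets. This inverse is $h'$, and (4) is Fenchel's equality. Finally,
$$D_h(\zeta,g'(x))\ge\langle\zeta-g'(x),v\rangle-D_g(x+v,x)\qquad\forall v\in B.$$
The last term is $o(\|v\|)$ uniformly for bounded $x$, by G3, and G2 for $h$ follows. $\square$

We will often use a consequence of (4): the function $y\mapsto D_g(y,x')-D_g(y,x)$ is affine.

The existence theorem needs one more condition.

G4: $h=\Phi\circ k$, where $k\geq0$ is a kernel on $B^*$ whose derivative is sequentially weak-to-weak continuous, and $\Phi:[0,\infty)\to\mathbb R$ is continuous, with a continuous positive derivative on $(0,\infty)$.

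**Proposition 2.3.**

*i) A kernel with sequentially weak-to-weak continuous derivative satisfies G4.*

*ii) If $B$ is uniformly convex and uniformly smooth, then $g=r\|\cdot\|^s$ is a kernel for all $r>0$, $s>1$. It satisfies G4 when $B$ is a Hilbert space, $\ell_p$ or $\ell_p^n$, with $1<p<\infty$.*

*Proof.* i) Let $\xi_n\rightharpoonup\xi$. The sequence $\{h'(\xi_n)\}$ is bounded, and each of its weak cluster points $x$ satisfies $g'(x)=\xi$. Hence $h'(\xi_n)\rightharpoonup h'(\xi)$, and we can take $k=h-\min h$.

ii) The first claim is Proposition 2.3 of [14]. For the second, take $k=\|\cdot\|_*^q$, with $q=2$ in a Hilbert space and $q=p/(p-1)$ otherwise. Then $\Phi$ is a positive multiple of a power. The map $k'$ is linear in the first case. In the others it acts continuously on each coordinate and is bounded on bounded sets, so it preserves weak convergence of sequences. $\square$

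**Proposition 2.4.** *Let $K=B$ and $f(x,y)=\langle T(x),y-x\rangle$, with $T$ continuous. Then $x$ is a trajectory if and only if $g'\circ x$ is continuously differentiable and satisfies (3).*

*Proof.* Both sides of (2) are affine in $y\in B$, so (2) forces their linear parts to agree. This gives $g'(x(t'))-g'(x(t))=-\int_t^{t'}T(x(\tau))d\tau$. Conversely, (3) and (4) give $\frac d{dt}D_g(y,x(t))=f(x(t),y)$. $\square$

**Theorem 2.5.** *If $K$ is bounded, then $S(f,K)\neq\emptyset$.*

*Proof.* This is the bounded case of Theorem 4.3 in [13], also stated as Theorem 2.9 in [14]. $\square$

We say that functions $X_n$ on an interval are *asymptotically equicontinuous* if for each $\varepsilon>0$ there are $\eta>0$ and $n_0$ such that $\|X_n(\theta)-X_n(\theta')\|\le\varepsilon$ whenever $n\ge n_0$ and $|\theta-\theta'|\le\eta$. For such functions, pointwise strong convergence implies uniform convergence on compact intervals, and the limit is continuous.

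The next lemma measures the lack of strong convergence by a single number, in the manner of Brézis and Lieb [5].

**Lemma 2.6.** *Assume G4. Let $X_n:I\to B$ be uniformly bounded and asymptotically equicontinuous, and put $\xi_n=g'\circ X_n$. There are norm continuous functions $X$, $\xi$ and a continuous function $m\ge0$ such that, along a subsequence,*

$$X_n(\theta)\rightharpoonup X(\theta),\qquad\xi_n(\theta)\rightharpoonup\xi(\theta),\qquad k(\xi_n(\theta)+d)\to k(\xi(\theta)+d)+m(\theta) \tag{5}$$

*for all $\theta\in I$ and $d\in B^*$. If $m(\theta)=0$, then $X_n(\theta)\to X(\theta)$ strongly. If a further subsequence of $\{X_n(\theta)\}$ converges strongly, then $m(\theta)=0$.*

*Proof.* The functions $\xi_n$ and $k\circ\xi_n$ are also uniformly bounded and asymptotically equicontinuous. A diagonal argument gives (5) with $d=0$ for rational $\theta$, and equicontinuity extends it to all $\theta$. The limits are continuous because norms are weakly lower semicontinuous. For general $d$, write
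$$k(\xi_n+d)-k(\xi_n)=\int_0^1\langle d,k'(\xi_n+td)\rangle\,dt$$
and use G4 and dominated convergence. The remaining claims follow from $m(\theta)=\lim_nD_k(\xi_n(\theta),\xi(\theta))$ and Proposition 2.2. $\square$

## 3 Discrete approximations

We isolate the one property of proximal sequences which the analysis needs.

**Definition 3.1.** *A chain is a finite or infinite sequence $x^0,x^1,\ldots$ in $B$, together with points $\tilde x^j\in K$ and numbers $\lambda_j>0$, such that*

$$D_g(y,x^{j+1})-D_g(y,x^j)\le\lambda_jf(\tilde x^j,y)\qquad\forall y\in K. \tag{6}$$

*Its mesh is $\sup_j\max\{\lambda_j,\|\tilde x^j-x^j\|,\|\tilde x^j-x^{j+1}\|\}$. With $t_j=\sum_{i<j}\lambda_i$, its interpolant is the function equal to $x^j$ on $[t_j,t_{j+1})$.*

**Proposition 3.2.** *Consider chains whose meshes tend to $0$. If their interpolants $x_n$ converge uniformly on $[0,\bar t]$ to a continuous curve $x$, then $x$ is a trajectory.*

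*Proof.* The step functions $\tilde x_n$ built from the points $\tilde x^j$ also converge uniformly to $x$, so $x$ takes values in $K$. Fix $y\in K$ and $t<t'$. Summing (6), we bound $D_g(y,x_n(t'))-D_g(y,x_n(t))$ by the integral of $f(\tilde x_n(\cdot),y)$ over an interval whose endpoints tend to $t$ and $t'$. By P3, $f(\cdot,y)$ is bounded above near the compact set $x([0,\bar t])$. Fatou's lemma and P3 now give (2). $\square$

In [14], the solvability of (1) is derived from an additional undermonotonicity assumption. We avoid it by prescribing the size of the step instead of $\gamma_j$, as is done for minimization in [11].

**Proposition 3.3.** *Let $\bar x\in K\setminus S(f,K)$. There is $\rho>0$ such that there exist finite chains of arbitrarily small mesh which start at $\bar x$ and end outside $B(\bar x,\rho)$.*

*Proof.* By P3, there are $z\in K$ and $c,\rho>0$ with $f(\cdot,z)\le-c$ on $K\cap B(\bar x,2\rho)$. For $u\in K\cap B(\bar x,\rho)$ and $\delta>0$, let $K_u=\{y\in K:D_g(y,u)\le\delta\}$. By Proposition 2.2, the diameter of $K_u$ tends to $0$ with $\delta$, uniformly in $u$. Take $\delta$ so small that it is less than $\rho$.

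By Theorem 2.5, $\mathrm{EP}(f,K_u)$ has a solution $x$. It minimizes $f(x,\cdot)$ on $K$ under the constraint $D_g(\cdot,u)\le\delta$, for which $u$ is a Slater point. Hence there is $\gamma\ge0$ such that $x$ minimizes $f(x,\cdot)+\gamma D_g(\cdot,u)$ on $K$ and $\gamma(D_g(x,u)-\delta)=0$. Since $f(x,z)<0$, we have $\gamma>0$, and so $D_g(x,u)=\delta$. With $\lambda=1/\gamma$, the optimality condition gives

$$D_g(y,x)-D_g(y,u)+\delta=\langle g'(u)-g'(x),y-x\rangle\le\lambda f(x,y)\qquad\forall y\in K.$$

Thus (6) holds with $x^j=u$ and $\tilde x^j=x^{j+1}=x$. The choice $y=z$ yields

$$c\lambda\le\|g'(u)-g'(x)\|_*\|z-x\|,\qquad D_g(z,x)\le D_g(z,u)-\delta .$$

We iterate this step from $\bar x$. By the second inequality, the iterates leave $B(\bar x,\rho)$ after finitely many steps. By the first one and G3, the mesh tends to $0$ with $\delta$. $\square$

Next we recall Algorithm II of [14], in an equivalent form and without its stopping rule. Fix $\sigma\in[0,1)$ and $x^0\in K$. Given $x^j$, one finds $\tilde x^j\in K$, $v^j\in B^*$ and $x^{j+1}\in B$ such that

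$$\begin{gathered}\langle v^j,y-\tilde x^j\rangle\le f(\tilde x^j,y)\quad\forall y\in K,\\ g'(x^{j+1})=g'(x^j)-\gamma_j^{-1}v^j,\qquad D_g(\tilde x^j,x^{j+1})\le\sigma D_g(\tilde x^j,x^j).\end{gathered} \tag{7}$$

The exact method (1) is the case $\tilde x^j=x^{j+1}$. By a *refining family* we mean a sequence of infinite runs of (7), with the same $x^0$ and $\sigma$, such that $\sum_j\gamma_j^{-1}=\infty$ in each run and $\sup_j\gamma_j^{-1}\to0$ along the sequence.

**Proposition 3.4.** *Assume that $S(f,K)\ne\emptyset$ and that $f$ is bounded above on bounded subsets of $K\times K$. Then the runs of a refining family are chains with $\lambda_j=\gamma_j^{-1}$. Their meshes tend to $0$, and their interpolants are uniformly bounded and asymptotically equicontinuous.*

*Proof.* Put $d_j=D_g(\tilde x^j,x^j)$. From (4) and (7) we get

$$D_g(y,x^{j+1})+(1-\sigma)d_j\le D_g(y,x^j)+\lambda_jf(\tilde x^j,y)\qquad\forall y\in K, \tag{8}$$

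which implies (6). For $y\in S(f,K)$ the last term is nonpositive by P4\*. Hence $D_g(y,x^j)$ and $d_j$ are bounded, uniformly over all runs.

Let $y^j$ minimize $D_g(\cdot,x^j)$ on $K$, and let $\rho_j\le d_j$ be the minimum value. By (4) and G1 for $h$ and $g$, all the points $x^j,\tilde x^j,y^j$ lie in one bounded set. Let $M\geq 0$ be an upper bound for $f$ on pairs of feasible points of this set, and put $\lambda=\sup_j\lambda_j$. Taking $y=y^j$ in (8), we obtain
$$\rho_{j+1}+(1-\sigma)d_j\le\rho_j+\lambda M .$$
Thus $\rho_{j+1}\le\sigma\rho_j+\lambda M$. Since $\rho_0=0$, it follows that $\rho_j\le\lambda M/(1-\sigma)$ and $d_j\le2\lambda M/(1-\sigma)^2$. By (7) and Proposition 2.2, the meshes tend to $0$. Finally, (6) gives $D_g(\tilde x^i,x^j)\le d_i+M(t_j-t_i)$ for $i<j$, which yields the equicontinuity. $\square$

## 4 Existence of trajectories

Conditions P1–P3 include no joint bound on $f$. The following lemma provides a substitute.

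**Lemma 4.1.** *Let $\bar x\in K\setminus S(f,K)$. There are $z\in K$, $\beta\in(0,1)$ and $\rho>0$ such that*

$$f(x,z)<0\quad\text{and}\quad f(x,(1-\beta)z+\beta y)<0\qquad\forall x,y\in K\cap B(\bar x,\rho). \tag{9}$$

*Proof.* Choose $z_0\in K$ and $c>0$ with $f(\cdot,z_0)\le-c$ near $\bar x$. The sets
$$K_N=\{y\in K:f(x,y)\le N\ \text{ for all }x\in K\cap B(\bar x,1/N)\}$$
are closed by P2, and they cover $K$ by P3. By Baire's theorem, some $K_N$ contains a set $K\cap B(w,\eta)$ with $w\in K$.

Take $\varepsilon\in(0,1)$ with $\varepsilon N<(1-\varepsilon)c$. Let $C$ be the union of $K\cap B(\bar x,1)$ and the segment $[z_0,w]$, and take $\kappa\in(0,1)$ with $(1-\kappa)w+\kappa C\subset B(w,\eta)$. Put $\beta=\varepsilon\kappa$, and define $z\in[z_0,w]$ by $(1-\beta)z=(1-\varepsilon)z_0+\varepsilon(1-\kappa)w$. Then
$$(1-\beta)z+\beta y=(1-\varepsilon)z_0+\varepsilon[(1-\kappa)w+\kappa y].$$
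By P2, $f(x,(1-\beta)z+\beta y)\le-(1-\varepsilon)c+\varepsilon N<0$ for all $y\in C$ and all $x\in K$ in a fixed neighborhood of $\bar x$. Since $z\in C$, both inequalities in (9) follow. $\square$

The next proposition is the core of the existence proof. It shows that pseudomonotonicity prevents any loss of compactness.

**Proposition 4.2.** *Assume G4, and let $\bar x\in K\setminus S(f,K)$. Consider a sequence of chains whose meshes tend to $0$ and whose initial points converge strongly to $\bar x$. Suppose that each chain either has $\sum_j\lambda_j=\infty$ or leaves a fixed ball centered at $\bar x$. Then a subsequence of the interpolants converges uniformly, on some interval $[0,\bar t]$ with $\bar t>0$, to a trajectory starting at $\bar x$.*

*Proof.* We omit the index $n$ of the chain from $x^j$, $\tilde x^j$ and $t_j$. The symbol $o(1)$ denotes quantities which tend to $0$ as $n\to\infty$, uniformly in the other indices. Take $z,\beta,\rho$ from Lemma 4.1, with $\rho$ smaller than the radius of the fixed ball. Stop each chain at the first index $J$ such that $x^J\notin B(\bar x,\rho/2)$ or $t_J\ge1$. For large $n$, all points of the stopped chain lie in $B(\bar x,\rho)$.

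*Step 1: a new parameter.* By (6) and (9), $D_g(z,x^j)$ is nonincreasing in $j$. Hence
$$\theta_j=t_j+D_g(z,x^0)-D_g(z,x^j)$$
is increasing, and its increments are $o(1)$ by G3. Fix $i<j\le J$ and sum (6) from $i$ to $j-1$ with $y=(1-\beta)z+\beta\tilde x^i$. The sum is nonpositive by (9). Since the left hand side of (6) is affine in $y$, we get

$$\beta D_g(\tilde x^i,x^j)\le\theta_j-\theta_i+o(1). \tag{10}$$

By (10), Proposition 2.2 and the choice of $J$, there is $\theta^*>0$ with $\theta_J>\theta^*$ for large $n$. On $[0,\theta^*]$, define $X_n(\theta)=x^j$ and $\tau_n(\theta)=t_j$ for $\theta\in[\theta_j,\theta_{j+1})$. Both families are asymptotically equicontinuous.

We pass to a subsequence for which (5) holds and $\tau_n$ converges uniformly to a continuous nondecreasing function $\tau$. Then $m(0)=0$, $X(\theta)\in K$ and $\|X(\theta)-\bar x\|\le\rho/2$.

*Step 2: $m$ vanishes.* Fix $\theta<\theta^*$ with $m(\theta)>0$, and put $u=X(\theta)$. Take $\varepsilon\in(0,1)$ so small that $y=(1-\varepsilon)u+\varepsilon z$ lies in $B(\bar x,\rho)$. Then $f(y,z)<0$ and
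$$0=f(y,y)\le(1-\varepsilon)f(y,u)+\varepsilon f(y,z),$$
so $f(y,u)>0$. Hence a continuous linear functional strictly separates $u$ from the closed convex set $\{x\in K:f(y,x)\le0\}$.

By weak convergence and equicontinuity, there is $\eta\in(0,\theta^*-\theta)$ such that, for large $n$, $f(y,\tilde x^j)>0$ whenever $|\theta_j-\theta|\le\eta$. For these indices P4\* gives $f(\tilde x^j,y)\le0$. Let $\theta<\theta'<\theta+\eta$. Summing (6) with this $y$, we obtain

$$D_g(u,X_n(\theta'))-D_g(u,X_n(\theta))\le\frac{\varepsilon}{1-\varepsilon}(\theta'-\theta)+o(1). \tag{11}$$

By (4), the left hand side equals
$$h(\xi_n(\theta'))-h(\xi_n(\theta))-\langle\xi_n(\theta')-\xi_n(\theta),u\rangle .$$
Put $d=\xi(\theta')-\xi(\theta)$. The last pairing has the same limit as $\langle d,X_n(\theta)\rangle$. Moreover, since $X_n(\theta)=h'(\xi_n(\theta))$, convexity gives
$$h(\xi_n(\theta))+\langle d,X_n(\theta)\rangle\le h(\xi_n(\theta)+d).$$
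Letting $n\to\infty$ in (11), and using (5) and $h=\Phi\circ k$, we conclude that

$$\Phi\big(k(\xi(\theta'))+m(\theta')\big)-\Phi\big(k(\xi(\theta'))+m(\theta)\big)\le\frac{\varepsilon}{1-\varepsilon}(\theta'-\theta).$$

The derivative $\Phi'$ is continuous and positive near $k(\xi(\theta))+m(\theta)>0$. Apply the mean value theorem, let $\theta'\downarrow\theta$, and then let $\varepsilon\downarrow0$. We find that the upper right Dini derivative of $m$ is nonpositive wherever $m>0$. As $m$ is continuous and $m(0)=0$, it follows that $m\equiv0$. By Lemma 2.6, $X_n\to X$ strongly, and hence uniformly.

*Step 3: return to the time variable.* For $y\in K$, P3 provides an upper bound $M_y$ for $f(\cdot,y)$ near the compact set $X([0,\theta^*])$. Passing to the limit in (6), we get
$$D_g(y,X(\theta'))-D_g(y,X(\theta))\le M_y(\tau(\theta')-\tau(\theta))\qquad(\theta\le\theta').$$
The choice $y=X(\theta)$ shows that $X$ is constant on each interval where $\tau$ is constant. Hence $X=x\circ\tau$ for a continuous curve $x$ on $[0,\tau(\theta^*)]$.

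If $\tau(\theta^*)=0$, then $X\equiv\bar x$, which contradicts
$$\theta^*=\tau(\theta^*)+D_g(z,\bar x)-D_g(z,X(\theta^*)).$$
So we can take $0<\bar t<\tau(\theta^*)$. For $t_j\le\bar t$ we have $\|x^j-x(\tau(\theta_j))\|=o(1)$ and $\tau(\theta_j)=t_j+o(1)$. Thus the interpolants converge uniformly to $x$ on $[0,\bar t]$, and Proposition 3.2 completes the proof. $\square$

**Theorem 4.3.** *Assume that $f$ satisfies P1–P3 and P4\*, and that $g$ satisfies G1–G4. Let $x^0\in K$.*

*i) $\mathrm{EP}(f,K)$ has a trajectory starting at $x^0$.*

*If, in addition, $S(f,K)\neq\emptyset$ and $f$ is bounded above on bounded subsets of $K\times K$, then:*

*ii) there is such a trajectory defined on $[0,\infty)$;*

*iii) every refining family starting at $x^0$ has a subsequence whose interpolants converge in norm, uniformly on bounded intervals, to a trajectory.*

*Proof.* i) If $x^0\in S(f,K)$, the constant curve is a trajectory. Otherwise, combine Propositions 3.3 and 4.2.

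ii) By Zorn's lemma there is a trajectory which cannot be extended. Trajectories can be concatenated, so by (i) its domain has the form $[0,t^*)$. Taking $y\in S(f,K)$ in (2) shows that it is bounded. Taking $y=x(t)$ then gives $D_g(x(t),x(t'))\le M(t'-t)$ for some constant $M$, so $x$ is uniformly continuous. If $t^*$ were finite, $x$ would extend to a trajectory on $[0,t^*]$. Hence $t^*=\infty$.

iii) By Proposition 3.4, Lemma 2.6 applies to the interpolants $x_n$ on $[0,\infty)$. We claim that the resulting function $m$ vanishes. If not, let $t_0$ be the largest number such that $m=0$ on $[0,t_0]$. Then $x_n(t_0)$ converges strongly to some $\bar x\in K$.

If $\bar x\in S(f,K)$, then (6) and P4\* give $D_g(\bar x,x_n(t))\le D_g(\bar x,x_n(t_0))\to0$ for all $t\ge t_0$. If $\bar x\notin S(f,K)$, we apply Proposition 4.2 to the tails of the runs which begin at $x_n(t_0)$. In either case a subsequence converges strongly at all points slightly to the right of $t_0$. Thus $m$ vanishes there, a contradiction.

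Therefore $x_n$ converges strongly, uniformly on bounded intervals, and Proposition 3.2 applies. $\square$

In particular, by Propositions 2.3 and 2.4, equation (3) is locally solvable in $\ell_p$ for every continuous pseudomonotone $T$ and every $g=r\|\cdot\|^s$. Recall that continuity alone does not ensure solvability of differential equations in any infinite dimensional Banach space [9].

## 5 A convex problem without trajectories

We denote by $\ell_q(\ell_2)$ the $\ell_q$-sum of countably many copies of $\ell_2$.

**Theorem 5.1.** *Let $B$ be uniformly convex and uniformly smooth. Suppose that $B^*$ contains a linearly isometric copy of $\ell_q(\ell_2)$, where $1<q<\infty$ and $q\ne2$. Let $g=r\|\cdot\|^s$ with $r>0$, $s>1$. Put $\alpha=1$ if $q<2$, and take any $\alpha\in(0,1)$ if $q>2$. Then there are a point $x^0\in B$ and a convex function $\varphi:B\to\mathbb R$ such that:*

*i) $\varphi$ attains its minimum, and its Fréchet derivative is bounded and $\alpha$-Hölder continuous on $B$;*

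*ii) equation (3), with $T=\varphi'$ and $x(0)=x^0$, has no solution on any interval $[0,\bar t]$, $\bar t>0$.*

We first describe the idea. The space contains a sequence of Hilbert blocks. Near time $2^{-n}$, a vector is passed from block $n+1$ to block $n$ through a shift. The kernel gives each block a weight which increases between reception and transmission, and this amplifies the vector. A solution would therefore carry a vector of definite size whose coordinates are too small to account for its norm. This final contradiction is in the spirit of the differential equations without solutions of Yorke [18] and Godunov [9]. The task here is to produce the amplification with a convex function.

### 5.1 Construction of the function

Multiplying $\varphi$ by a constant, we may assume that $g=\frac1s\|\cdot\|^s$. Then $h=\frac1{s^*}\|\cdot\|_*^{s^*}$, where $s^*=s/(s-1)$.

We write $|\cdot|$ for Euclidean and Hilbert norms. Let $e_1,e_2,\ldots$ be the canonical basis of $\ell_2$, and let $U$ be the shift $Ue_i=e_{i+1}$. Let $Z$ be the space of all $\zeta=(\zeta_0,(a_n,\eta_n)_{n\ge1})$, with $\zeta_0\in\mathbb R$, $a_n\in\mathbb R^2$ and $\eta_n\in\ell_2$, such that

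$$\|\zeta\|^q=|\zeta_0|^q+\sum_{n\ge1}\big(|a_n|^2+|\eta_n|^2\big)^{q/2}<\infty .$$

We first treat the case $B=Z^*$, whose elements are written $x=(x_0,(b_n,y_n)_{n\geq1})$. If $\zeta=g'(x)$, $\zeta_0>0$ and $a_n\neq0$, then

$$x_0=\|\zeta\|^{s^*-q}\zeta_0^{\,q-1},\qquad y_n=\|\zeta\|^{s^*-q}\big(|a_n|^2+|\eta_n|^2\big)^{(q-2)/2}\eta_n. \tag{12}$$

*The constants.* Fix $\delta\in(0,1/4]$, requiring $2\delta^{2-q}<1$ if $q<2$. Then take $\rho\in(0,\delta)$ so small that $\omega=\rho\delta^{q-2}$ satisfies

$$\omega\le1/2,\qquad2\rho\,\omega^{-\alpha}<1. \tag{13}$$

For $q<2$ the second inequality is the condition on $\delta$. For $q>2$ it holds for small $\rho$ because $\alpha<1$. Put $c=\rho\omega/16$.

Let $\nu=1$ if $q>2$, and $\nu=2$ if $q<2$. For $\varepsilon\in(0,1/16)$ define
$$w(\theta)=\big((\theta-\nu)^2+\varepsilon^2\big)^{(q-2)/2}.$$
In both cases $w(2\theta)/w(\theta)\to\infty$ as $\varepsilon\to0$, uniformly for $|\theta-1|\le4\varepsilon$. We can therefore fix first $\varepsilon$ and then $L>0$ so that

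$$c\,w(2\theta)\ge64\,w(\theta),\qquad Lc\,w(2\theta)\ge16\qquad\text{for }|\theta-1|\le4\varepsilon. \tag{14}$$

Finally, put $R=4L(1+16/\varepsilon)\max_{[0,8]}w$. Choose a $C^2$ function $d:\mathbb R\to[0,R]$ which vanishes on $[-2,2]$ and equals $R$ outside $(-3,3)$.

*The initial point.* Define $\bar\zeta\in Z$ by $\bar a_n=\delta^n(-\nu,\varepsilon)$ and $\bar\eta_n=(\rho/2)^ne_1$, with $\bar\zeta_0>0$ chosen so that $\|\bar\zeta\|=1$. This is possible because the norms of the pairs $(\bar a_n,\bar\eta_n)$ add up to less than $1$. Let $\bar x=h'(\bar\zeta)$.

*The function.* Let $\Gamma(t)=\max_{0\le u\le1}(ut-u^2/2)$, so that $\Gamma'(t)=\min\{\max\{t,0\},1\}$. Introduce the affine maps

$$\chi(x)=x_0-\bar x_0,\qquad\theta_n(x)=\frac{2^n\chi(x)-1}{\varepsilon},\qquad z_n(x)=L\omega^{-n}\Big(\frac{\rho}{16}\,y_{n+1}-U^*y_n\Big).$$

Let $b_n^1$ be the first component of $b_n$, and let $\kappa$ be a constant to be chosen below. Define

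$$\begin{gathered}\psi_n(x)=\frac{(2\rho\omega)^n}{\varepsilon L}\Big[\Gamma\big(|z_n(x)|-d(\theta_n(x))\big)+\frac{4^n\|d''\|_\infty}{\varepsilon^2}\,\Gamma(|\chi(x)|)\Big],\\ \psi(x)=\kappa\chi(x)+\sum_{n\ge1}\big[\psi_n(x)-(2\delta)^nb_n^1\big].\end{gathered} \tag{15}$$

**Lemma 5.2.** *The function $\psi$ is finite and convex, and $\psi'$ is bounded and $\alpha$-Hölder continuous.*

*Proof.* As a function of $\chi$, $d(\theta_n)$ is constant outside $(-1,1)$, and its second derivative is bounded by $M_n=4^n\varepsilon^{-2}\|d''\|_\infty$. The convex function $\Gamma(|\chi|)$ has second derivative $1$ on $(-1,1)$. Hence $M_n\Gamma(|\chi|)-u\,d(\theta_n)$ is convex for each $u\in[0,1]$. By the definition of $\Gamma$, $\psi_n$ is a supremum of convex functions.

Consider $\Psi(\theta,z)=\Gamma(|z|-d(\theta))$ on $\mathbb R\times\ell_2$. If $P_t$ denotes the projection onto the closed ball of radius $t$ centered at $0$, then
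$$\nabla_z\Psi=P_{d(\theta)+1}z-P_{d(\theta)}z,\qquad\partial_\theta\Psi=-d'(\theta)\,\Gamma'(|z|-d(\theta)).$$
Thus $\Psi'$ is bounded and Lipschitz continuous, and hence $\alpha$-Hölder continuous.

The linear part of $x\mapsto(\theta_n(x),z_n(x))$ has norm $O(\omega^{-n})$. So the derivative of the first term of $\psi_n$ has supremum $O((2\rho)^n)$ and Hölder constant $O((2\rho\omega^{-\alpha})^n)$. For the second term, both quantities are $O((8\rho\omega)^n)$. All these bounds are summable by (13). The series (15) itself converges because $0\le\Psi(\theta,z)\le|z|$. $\square$

*The choice of $\kappa$.* By (12), $x_0$ is a continuously differentiable function of $\zeta$ near $\bar\zeta$. Its partial derivative with respect to $\zeta_0$ at $\bar\zeta$ is
$$\bar\zeta_0^{\,q-2}\big[(q-1)(1-\bar\zeta_0^{\,q})+(s^*-1)\bar\zeta_0^{\,q}\big]>0.$$
We can therefore choose $\kappa$ so that the derivative of $x_0$ at $\bar\zeta$ in the direction $-\psi'(\bar x)$ equals $1$.

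### 5.2 Analysis of a hypothetical solution

Assume that $x(t)$ solves (3) on $[0,\bar t]$, with $T=\psi'$ and $x(0)=\bar x$. Put $\zeta(t)=g'(x(t))$. By the choice of $\kappa$,

$$\chi(x(t))=t+o(t)\qquad(t\downarrow0). \tag{16}$$

Write $u_n=\rho^{-n}\eta_n$ and $F_n=\nabla_z\Psi(\theta_n,z_n)$, evaluated along the solution. The vector $F_n$ is a nonnegative multiple of $z_n$, of length $\Gamma'(|z_n|-d(\theta_n))\le1$. For $n\ge2$, equation (3) gives

$$a_n(t)=\delta^n(2^nt-\nu,\varepsilon),\qquad\dot u_n=\frac{2^n}{\varepsilon}UF_n-\frac{2^{n-1}}{16\,\varepsilon}F_{n-1},\qquad u_n(0)=2^{-n}e_1. \tag{17}$$

Consider the pairwise disjoint intervals $I_n=\{t:|2^nt-1|\le4\varepsilon\}$. For large $n$ they lie in $[0,\bar t]$, and we set $v_n=u_n(\max I_n)$.

**Lemma 5.3.** *For all large $n$ there is $\vartheta_n>0$ such that*

$$v_n=2^{-n}e_1+\vartheta_nUv_{n+1},\qquad\vartheta_n|v_{n+1}|\ge\min\{4|v_{n+1}|,1\}. \tag{18}$$

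*Proof.* By (17), $|u_n(t)|\le1+16/\varepsilon$ for $t\le8\cdot2^{-n}$. By (12) and (17), $y_n=\omega^nw_nu_n$, where
$$w_n(t)=\|\zeta(t)\|^{s^*-q}\Big[(2^nt-\nu)^2+\varepsilon^2+(\rho/\delta)^{2n}|u_n(t)|^2\Big]^{(q-2)/2}.$$
We have $\rho<\delta$, and $\|\zeta(t)\|\to1$ as $t\to0$. Hence, for large $n$,

$$\tfrac12\,w(2^nt)\le w_n(t)\le2\,w(2^nt)\qquad\text{for }t\le8\cdot2^{-n}. \tag{19}$$

Since
$$z_n=L\,(c\,w_{n+1}u_{n+1}-w_nU^*u_n),$$
these bounds give $|z_n|\le R$ on $[0,4\cdot2^{-n}]$. By (16), for large $n$ we also have $2^n|\chi(x(t))-t|\le\varepsilon$ on this interval. The choice of $d$ then implies

$$F_n=0\ \text{ on }[0,4\cdot2^{-n}]\setminus I_n,\qquad|F_n|=\min\{|z_n|,1\}\ \text{ when }|2^nt-1|\le\varepsilon. \tag{20}$$

Apply (20) with the indices $n-1$, $n$ and $n+1$. It shows that $u_n=2^{-n}e_1$ and $u_{n+1}=v_{n+1}$ at the left endpoint of $I_n$, and that $F_{n-1}=F_{n+1}=0$ on $I_n$. Put
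$$\pi(t)=\frac{2^n}{\varepsilon}\int_{\min I_n}^tF_n(\tau)\,d\tau .$$
On $I_n$ we then have
$$u_n=2^{-n}e_1+U\pi,\qquad u_{n+1}=v_{n+1}-\frac{\pi}{16},\qquad z_n=\Lambda\,(v_{n+1}-\beta\pi),$$
where, by (14) and (19),
$$\Lambda=Lc\,w_{n+1}\ge8,\qquad0<\beta=\frac1{16}+\frac{w_n}{c\,w_{n+1}}\le\frac18 .$$
In particular, the first coordinate of $v_n$ is $2^{-n}$. This holds for all large $n$, so $v_{n+1}\neq0$.

The derivative $\dot\pi$ is a nonnegative multiple of $v_{n+1}-\beta\pi$. Hence the component of $\pi$ orthogonal to $v_{n+1}$ has nonincreasing norm, and it remains zero. Write $\pi=\ell\,v_{n+1}/|v_{n+1}|$, and put $\ell^*=\min\{4|v_{n+1}|,1\}$.

Whenever $\ell\le\ell^*$, the vector $z_n$ points in the direction of $v_{n+1}$ and has length $\Lambda(|v_{n+1}|-\beta\ell)\ge4|v_{n+1}|$. At such times $\dot\ell\ge0$. If also $|2^nt-1|\le\varepsilon$, then $\dot\ell\ge2^n\ell^*/\varepsilon$ by (20). This last condition holds on an interval of length $2\varepsilon\cdot2^{-n}$. So $\ell$, which starts at $0$, reaches $\ell^*$ and cannot fall below it afterwards. This proves (18), with $\vartheta_n=\ell(\max I_n)/|v_{n+1}|$. $\square$

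*Proof of Theorem 5.1.* Let $n$ be large. From (18) we get $|v_n|\ge\min\{4|v_{n+1}|,1\}$ and $|v_{n+j}|\ge2^{-n-j}$. By induction,
$$|v_n|\ge\min\{4^j\,2^{-n-j},1\}\qquad\text{for all }j\geq 0,$$
and so $|v_n|\ge1$.

Also by (18), $\vartheta_n\le|v_n|/|v_{n+1}|$. Iterating the identity in (18), we obtain
$$0\le\langle v_n,e_{j+1}\rangle=\vartheta_n\cdots\vartheta_{n+j-1}\,2^{-n-j}\le\frac{|v_n|}{|v_{n+j}|}\,2^{-n-j}\le2^{-n-j}|v_n|$$
for all $j\ge0$. Summing the squares gives $|v_n|^2\le\frac43\,4^{-n}|v_n|^2$, which is impossible. Hence (3) has no local solution starting at $\bar x$ when $T=\psi'$.

To obtain a minimizer, put $\tilde\psi=\Gamma(\psi-\psi(\bar x)+2)$. This function is convex and nonnegative. It vanishes somewhere, because $\psi$ is unbounded below in the variable $b_1^1$. Its derivative is bounded and $\alpha$-Hölder continuous by Lemma 5.2, and it coincides with $\psi'$ near $\bar x$. The theorem is therefore proved for $B=Z^*$.

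In the general case there is a linear isometric embedding $\iota:Z\to B^*$. Its adjoint $Q:B\to Z^*$ is onto. Take $\varphi=\tilde\psi\circ Q$ and $x^0=h'(\iota\bar\zeta)$, so that (i) holds. Since $\varphi'(x)=\iota\,\tilde\psi'(Qx)$, any solution of (3) starting at $x^0$ satisfies $g'(x(t))=\iota\zeta(t)$, where
$$\zeta(0)=\bar\zeta,\qquad\dot\zeta=-\tilde\psi'(Qx),\qquad Qx=(h\circ\iota)'(\zeta).$$
As $h\circ\iota=\frac1{s^*}\|\cdot\|_Z^{s^*}$, the curve $Qx$ would solve the problem in $Z^*$, which we have excluded. $\square$

We remark that interpreting (3) weakly does not help. Because $\varphi'$ is bounded, the integrated form of (3) makes $g'\circ x$ Lipschitz continuous, even if the integral is only a weak one. Then $x$ is norm continuous and solves (3) in the classical sense.

## 6 The case of Lebesgue spaces

**Theorem 6.1.** *Let $\mu$ be a $\sigma$-finite measure, $1<p<\infty$, $B=L^p(\mu)$, and $g=r\|\cdot\|^s$ with $r>0$, $s>1$. The following statements are equivalent.*

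*i) Every equilibrium problem in $B$ satisfying P1–P3 and P4\* has a trajectory from each feasible point.*

*ii) For every convex $\varphi:B\to\mathbb R$ which attains its minimum and has a bounded, uniformly continuous derivative, equation (3) with $T=\varphi'$ has a local solution from each point.*

*iii) Either $p=2$ or $\mu$ is purely atomic.*

*Proof.* Under (iii), $B$ is a Hilbert space or is isometric to $\ell_p$ or $\ell_p^n$. Thus (i) follows from Proposition 2.3 and Theorem 4.3. Statement (i) implies (ii) by Proposition 2.4, because $\varphi'$ is monotone.

Suppose that (iii) fails, and let $q=p/(p-1)\ne2$. There are infinitely many disjoint atomless sets of finite positive measure. After normalizing the measure, each of them carries a sequence of independent standard Gaussian variables, whose closed span in $L^q(\mu)$ is isometric to $\ell_2$. Hence $B^*=L^q(\mu)$ contains $\ell_q(\ell_2)$ isometrically, and (ii) fails by Theorem 5.1. $\square$

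**Corollary 6.2.** *Let $B=L^p[0,1]$, with $1<p<\infty$ and $p\ne2$. Take $g$, $\varphi$ and $x^0$ as in Theorem 5.1, and let $K=B$ and $f(x,y)=\langle\varphi'(x),y-x\rangle$. Then no refining family starting at $x^0$ has interpolants which converge in norm at every point of an interval $[0,\bar t]$, $\bar t>0$.*

*Proof.* Proposition 3.4 does not use G4, and it shows that such convergence would be uniform, with a continuous limit. By Propositions 3.2 and 2.4 the limit would solve (3), contrary to Theorem 5.1. $\square$

In this example the exact method (1) is well defined for all $\gamma_j>0$, since each step minimizes the coercive and strictly convex function $\varphi+\gamma_jD_g(\cdot,x^j)$. Thus the analogue of the exponential formula of [7] fails for Bregman resolvents in $L^p[0,1]$, even along subsequences.

The restriction $\alpha<1$ for $p<2$ cannot be removed. Indeed, if $g=\frac1p\|\cdot\|^p$ and $p<2$, then $h'$ is Lipschitz continuous on bounded sets. For Lipschitz continuous $T$, the equation $\dot\xi=-T(h'(\xi))$ is then solvable by the Picard–Lindelöf theorem.

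Finally, we note the limits of these results. Theorem 4.3 does not assert uniqueness of trajectories, nor that G4 is necessary for a general kernel. Theorem 5.1 concerns powers of the norm and nonlinear operators. We do not know whether some other kernel restores existence in $L^p[0,1]$, or whether existence can fail for a continuous affine monotone operator when $p>2$.
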